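# How Many Variables Does a Reduction of Integer GNEPs to Linear NEPs Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lefebvre, Salas, and Schmidt use binary expansion to reduce bounded pure integer linear generalized Nash equilibrium problems with always feasible players to standard linear ones. We determine how many variables such a reduction needs if, in both games, the cost vectors depend affinely on the rivals' decisions. For $n\ge4$ variables in $\{0,\dots,M\}$ and any size budget $L$ above a fixed power of the input length, the worst-case number is $\Theta(n+n\log M/\log L)$. The lower bound is unconditional and allows any number of new players as well as continuous and unbounded variables. The upper bound needs no new player. In particular, there are two-player games with four variables and one shared constraint whose polynomial-size reductions need $\Omega(\log M/\log\log M)$ variables. We also show that deciding the existence of an equilibrium is NP-hard for generalized games of this class with four variables, whereas it is polynomial for bounded pure integer linear Nash games of fixed dimension.

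*2020 Mathematics Subject Classification.* 91A10, 90C10, 90C11, 90C60.

*Key words and phrases.* Generalized Nash equilibrium problems, Integer programming games, Reformulation, Lower bounds.

## 1. Introduction

In a Nash equilibrium problem (NEP), the rivals of a player influence only her objective function. In a generalized Nash equilibrium problem (GNEP), they also influence her feasible set. Lefebvre et al. (2025) recently showed that this second dependence can often be removed without leaving the class of the players' problems. In particular, their Theorem 5.1 turns a bounded pure integer linear GNEP with always feasible players into a linear NEP with one more player.

Their construction starts by writing every integer variable in binary. For $N$ players and $n$ variables in $\{0,\dots,M\}$, it produces about $2Nn\log_2M$ variables, so a game of fixed dimension becomes one of unbounded dimension. Since the dimension governs the tractability of integer programming (Lenstra 1983), it is natural to ask whether a better reduction avoids this growth. We show that it cannot be avoided, and we determine by how much it can be decreased.

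### 1.1. Our Contributions

We call a game linear if its constraints are linear and every player minimizes a linear function whose coefficients are affine in the rivals' variables. The GNEPs below are linear, pure integer, and bounded, and every player always has a feasible strategy. All equilibria are pure.

Our main result is a trade-off between the number $D$ of variables of the NEP and the encoding length $L$ of its constraints. For all $n\ge4$ and $M\ge1$, we construct a two-player GNEP such that every linear NEP whose equilibria map affinely onto those of the GNEP satisfies
$$
D\ \ge\ \Big\lfloor\frac n4\Big\rfloor\max\Big\{1,\ \frac{\log(M+1)}{2\log(6L^2)}\Big\}.
$$
The bound uses no complexity assumption and is not restricted to penalization. It rests on a structure theorem: the equilibria of a mixed-integer linear NEP are the mixed-integer points of at most $(3L^2)^D$ convex sets. If $M\ge 2$ and $n\ge\max\{24,4\log_2\log_2M\}$, a bound of the same order holds for GNEPs with constant cost vectors.

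We then give a reduction that matches the lower bound up to a constant factor, for every size budget above a fixed power of the input length. Compared with the construction of Lefebvre et al. (2025), it removes the factor $N$ and replaces $\log M$ by $1+\log M/\log L$. It also needs no extra player and is one-to-one on equilibria.

Finally, we prove lower bounds for NEPs that retain only some of the equilibria or approximate them. We also show that deciding existence is NP-hard for GNEPs with two players and two variables each. For bounded pure integer linear NEPs with rational data, it is polynomial in every fixed dimension.

### 1.2. Literature Review

Exact penalization, as in Facchinei and Pang (2006) and Ba and Pang (2022), adds no variables but gives up linearity. Lefebvre et al. (2025) preserve linearity and leave the limits of their reductions open. Harks and Schwarz (2025) characterize equilibria of mixed-integer GNEPs by convexification, and Hao et al. (2026) describe those of finite games with shared constraints by cutting planes. We are not aware of an earlier lower bound on the dimension of a reduction of integer GNEPs to NEPs.

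The closest separation between the two classes is due to Duguet et al. (2026). They prove that a mixed-integer linear NEP with rational data has a rational equilibrium if it has any, while a mixed-integer linear GNEP may have only irrational ones. Their example multiplies a rival-dependent step by a rival-dependent cost, and we use the same mechanism. Their obstruction needs continuous variables. In the pure integer case reductions exist, so any obstruction has to be quantitative.

In variable dimension, existence of equilibria is already $\Sigma_2^p$-complete for integer NEPs (Carvalho et al. 2018). In fixed dimension, Köppe et al. (2011) give polynomial algorithms for games with piecewise linear payoffs.

Our structure theorem adapts the reflection argument that Shevchenko (1981), Hayes and Larman (1983), and Cook et al. (1992) use to count vertices of integer hulls. Here, it is applied to points that need not be vertices and that determine their own objective. We combine it with the midpoint argument of Lubin et al. (2022). Our reduction lets players copy each other, in the spirit of imitation games (McLennan and Tourky 2010).

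### 1.3. Organization of the Paper

Section 2 defines the games and the reductions. Section 3 proves the structure theorem, from which Section 4 derives the lower bounds. Weaker notions of reduction are treated in Section 5. Section 6 contains the matching construction, and Section 7 lists open questions.

## 2. Problem Statement

In a *linear game*, each player $\nu\in[N]:=\{1,\dots,N\}$ solves
$$
\min_{x^\nu}\ \big\{c_\nu(x^{-\nu})^\top x^\nu:\ x^\nu\in X^\nu,\ g_\nu(x^\nu,x^{-\nu})\le0\big\},\tag{$\mathcal P_\nu$}
$$
where $x^{-\nu}$ collects the rivals' variables and the maps $c_\nu$ and $g_\nu$ are affine. The set $X^\nu$ is given by linear inequalities with integer data and by integrality conditions on some coordinates. Cost terms that do not involve $x^\nu$ have no effect on equilibria and are ignored. We write $\mathcal E_{\rm GNEP}$ for the set of all $x$ such that $x^\nu$ solves $(\mathcal P_\nu)$ for every $\nu$.

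The games to be reduced are the following.

**Assumption 2.1** (Pure Integer Linear GNEP)**.** All $n$ variables and all data are integer, and the private constraints include the bounds $0\le x_i\le M$ for an integer $M\ge1$. Every $X^\nu$ is non-empty, and $(\mathcal P_\nu)$ is feasible for all $x^{-\nu}\in\prod_{\mu\ne\nu}X^\mu$.

The feasibility condition is the standing assumption of Lefebvre et al. (2025). We denote the binary encoding length of such a game by $S$, so that $S\ge\max\{2,n\log(M+1)\}$.

A *linear NEP* is a linear game without the constraints $g_\nu\le0$. It may have any number of players, continuous variables, unbounded strategy sets, and arbitrary real cost coefficients. We stack its variables in a vector $w\in\mathbb R^D$ and its cost vectors in an affine map $F:\mathbb R^D\to\mathbb R^D$. After reordering coordinates, the product of the strategy sets is
$$
W=\{w\in\Lambda: Aw\le b\},\qquad\Lambda=\mathbb Z^p\times\mathbb R^{D-p},
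$$
with $A\in\mathbb Z^{m\times D}$, $b\in\mathbb Z^m$, and $m,D\ge1$. Since $W$ is a product, the equilibrium set is
$$
\mathcal E_{\rm NEP}=\{w\in W:-F(w)\in N_W(w)\},\tag{1}
$$
where $N_W(w):=\{d:d^\top w\ge d^\top v\text{ for all }v\in W\}$ is a convex cone. We call $D$ the *dimension* of the NEP. Its *size* is
$$
L:=\sum_{a}\big(1+\lceil\log(1+|a|)\rceil\big),
$$
where $a$ runs over all entries of $[A\ b]$. The costs are not counted, which only strengthens the lower bounds.

**Definition 2.1.** A *reduction* of a GNEP is a linear NEP together with an affine map $\pi:\mathbb R^D\to\mathbb R^n$ such that $\pi(\mathcal E_{\rm NEP})=\mathcal E_{\rm GNEP}$.

**Example 2.1** (Lefebvre et al. 2025)**.** Expand each variable into $k=\lfloor\log M\rfloor+1$ bits. Give every player a copy of the rivals' bits, and let an extra player choose one multiplier per copied bit. Under Assumption 2.1, this yields a reduction of polynomial size and dimension $(2N-1)nk$, in which $\pi$ reassembles the integers from their bits.

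Lefebvre et al. (2025) also admit cost vectors that depend nonlinearly on the rivals. Our lower bounds concern NEPs with affine dependence, which is the format that their construction returns on our inputs.

**Notation.** Logarithms have base two unless stated otherwise. The slack of row $i$ is $s_i(w):=b_i-A_iw$. A subset $H$ of a set $E$ is *scattered in $E$* if no midpoint of two distinct points of $H$ lies in $E$.

## 3. Equilibrium Sets of Linear NEPs

Throughout this section, we fix a linear NEP and set $\Delta:=2^L$. By the definition of $L$, we have $m(D+1)\le L$ and $\prod_a(1+|a|)\le\Delta$. Hence, $\Delta$ bounds the $\ell_1$-norm of every row of $[A\ b]$ and the absolute value of every subdeterminant.

The idea is to show that $W$ has few distinct normal cones. We start with a criterion for two of them to coincide.

**Lemma 3.1.** *Let $v,w\in W$. If $w+\varepsilon(w-v)$ and $v+\varepsilon(v-w)$ belong to $W$ for some $\varepsilon>0$, then $N_W(v)=N_W(w)$.*

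*Proof.* Let $d\in N_W(w)$. Comparing $w$ with $v$ and with $w+\varepsilon(w-v)$ gives $d^\top v=d^\top w$. Thus, $d\in N_W(v)$. The other inclusion is symmetric. $\square$

Continuous variables allow arbitrarily small slacks, and unbounded variables allow arbitrarily large ones. The next lemma removes both difficulties.

**Lemma 3.2.** *For every $w\in W$, there is $\hat w\in W$ with $N_W(\hat w)=N_W(w)$ and $s_i(\hat w)\in\{0\}\cup[\Delta^{-2},\Delta^3)$ for all $i\in[m]$.*

*Proof.* The polyhedron $P=\{v\in\mathbb R^D:Av\le b\}$ is the sum of a polytope contained in $[-\Delta,\Delta]^D$ and a cone generated by integer vectors in $[-\Delta,\Delta]^D$; see the proof of Theorem 17.1 in Schrijver (1986). By Carathéodory's theorem, $w=v_0+\sum_j\mu_jr_j$ with $v_0$ in that polytope, $\mu_j\ge0$, and at most $D$ generators $r_j$.

Suppose that $\mu_j\ge2$ and let $a:=\lfloor\mu_j\rfloor-1$. The points $w+r_j$, $w-ar_j$, and $w-(a+1)r_j$ lie in $W$. By Lemma 3.1 with $\varepsilon=1/a$, replacing $w$ by $w-ar_j$ preserves the normal cone. After doing this for each $j$, all coefficients are below $2$. We may therefore assume that $\|w\|_\infty\le T:=(2D+1)\Delta$.

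Let $I:=\{i:s_i(w)=0\}$. If $I=[m]$, take $\hat w=w$. Otherwise, consider the polytope
$$
P':=\{v\in P:\ v_j=w_j\ (j\le p),\ \ s_i(v)=0\ (i\in I),\ \ \|v\|_\infty\le T\}.
$$
It satisfies $w\in P'\subseteq W$. Thus, for each $i\notin I$, it has a vertex $v^i$ with $s_i(v^i)>0$. This vertex solves a nonsingular system with integer right-hand side whose rows are unit vectors or rows of $A$. The determinant of the system is at most $\Delta$ in absolute value, so Cramer's rule gives $s_i(v^i)\ge1/\Delta$.

Let $\hat w\in P'$ be the average of the points $v^i$, $i\notin I$. For $i\notin I$, we obtain
$$
\Delta^{-2}\le\frac1{m\Delta}\le s_i(\hat w)\le\Delta T<\Delta^3,
$$
where the last step uses $2D+1<2^{D+1}\le\Delta$. The points $w$ and $\hat w$ have the same integer coordinates and the same tight rows. Hence, Lemma 3.1 applies to them for small $\varepsilon>0$. $\square$

We can now prove the structure theorem.

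**Theorem 3.1.** *For every linear NEP of dimension $D$ and size $L$, there are convex sets $C_1,\dots,C_t$ with $t\le(3L^2)^D$ and*
$$
\mathcal E_{\rm NEP}=\Lambda\cap(C_1\cup\dots\cup C_t).
$$

*Proof.* For each $w\in W$, fix a point $\hat w$ as in Lemma 3.2. Consider the $5Lm$ inequalities
$$
s_i(v)\ge2^k,\qquad i\in[m],\quad k\in\{-2L,\dots,3L-1\}.
$$
The *type* of $w$ is the set of these inequalities that $\hat w$ satisfies.

We first count the types. Select one point $\hat w$ for each type that occurs. Decrease all right-hand sides slightly, so that each selected point satisfies the same inequalities as before and none with equality. The selected points then lie in distinct regions of an arrangement of at most $5Lm$ hyperplanes in $\mathbb R^D$. Since $m\le L/2$ and $L\ge2$, the number of types is at most
$$
\sum_{j=0}^D\binom{5Lm}{j}\le(5Lm+1)^D\le(3L^2)^D.
$$

Next, let $v$ and $w$ have the same type. For each $i$, the slacks $s_i(\hat v)$ and $s_i(\hat w)$ are both zero or lie in a common interval $[2^k,2^{k+1})$. Therefore,
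$$
s_i(2\hat w-\hat v)=2s_i(\hat w)-s_i(\hat v)\ge0.
$$
As $\Lambda$ is an additive group, we get $2\hat w-\hat v\in W$, and likewise $2\hat v-\hat w\in W$. Lemmas 3.1 and 3.2 now give $N_W(v)=N_W(w)$.

Finally, fix a type. Let $\mathcal N$ be its common normal cone and let $C$ be the convex hull of the equilibria of this type. It remains to show that $C\cap\Lambda\subseteq\mathcal E_{\rm NEP}$. Let $u=\sum_j\lambda_jw^j\in\Lambda$ be a convex combination of such equilibria. Then $u\in W$. Since $F$ is affine, (1) yields
$$
-F(u)=\sum_j\lambda_j\big(-F(w^j)\big)\in\mathcal N.
$$
Thus, every $w^j$ minimizes $v\mapsto F(u)^\top v$ over $W$, and so does $u$. By (1), $u$ is an equilibrium. $\square$

The parity argument of Lubin et al. (2022) turns this into a tool for lower bounds.

**Corollary 3.1.** *Let $\pi$ be affine and let $H$ be scattered in $\pi(\mathcal E_{\rm NEP})$. Then $|H|\le(6L^2)^D$.*

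*Proof.* For each point of $H$, choose a preimage in $\mathcal E_{\rm NEP}$. If $|H|>2^D(3L^2)^D$, two preimages lie in the same set $C_j$ and their first $p$ coordinates agree modulo $2$. Their midpoint belongs to $C_j\cap\Lambda$ and is thus an equilibrium. Its image is the midpoint of two distinct points of $H$, a contradiction. $\square$

## 4. Lower Bounds

We now construct small GNEPs with large scattered sets of equilibria. The basic example is a market with a buyer $x$ and a seller $y$. For an integer $R\ge1$, both choose a point of $\{0,\dots,R\}\times\{0,\dots,R^2\}$. The coordinates count single units and packs of $R+1$ units. The only coupling constraint is shared and says that supply covers demand:
$$
x_1+(R+1)x_2\le y_1+(R+1)y_2.\tag{2}
$$
The objectives are
$$
\begin{aligned}
\text{buyer:}\quad&\max_x\ (2y_1+2R)\,x_1+(2R^2-2y_2+1)\,x_2,\\
\text{seller:}\quad&\min_y\ (2x_1+2)\,y_1+(2x_1+2x_2+1)\,y_2.
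\end{aligned}
$$
The choices $x=(0,0)$ and $y=(R,R^2)$ are always feasible, so Assumption 2.1 holds for every $M\ge R^2$.

**Lemma 4.1.** *For every strategy $u$, the profile $(u,u)$ is an equilibrium of the market game if and only if $u_2=u_1^2$.*

*Proof.* All four objective coefficients are positive. Constraint (2) holds exactly if $y_2>x_2$, or if $y_2=x_2$ and $y_1\ge x_1$.

Given $x=u$, every feasible $y$ is componentwise at least $u$ or at least $(0,u_2+1)$. Moving from $u$ to $(0,u_2+1)$ changes the seller's cost by
$$
(2u_1+2u_2+1)-(2u_1+2)u_1=2(u_2-u_1^2)+1.
$$
This is negative exactly if $u_2<u_1^2$. In that case $u_2+1\le R^2$, so the move is feasible. Hence, $u$ is optimal for the seller if and only if $u_2\ge u_1^2$.

Given $y=u$, every feasible $x$ is componentwise at most $u$ or at most $(R,u_2-1)$. Moving to the latter point changes the buyer's payoff by
$$
(2u_1+2R)(R-u_1)-(2R^2-2u_2+1)=2(u_2-u_1^2)-1.
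$$
This is positive exactly if $u_2>u_1^2$. In that case $u_2\ge1$, so the move is feasible. Hence, $u$ is optimal for the buyer if and only if $u_2\le u_1^2$. $\square$

**Theorem 4.1.** *Let $n\ge4$, $M\ge1$, and $r:=\lfloor n/4\rfloor$. There is a two-player GNEP satisfying Assumption 2.1, with $r$ shared constraints and $S=O(n^2\log(M+1))$, all of whose reductions satisfy*
$$
D\ge r\max\Big\{1,\ \frac{\log(M+1)}{2\log(6L^2)}\Big\}.
$$

*Proof.* Let $R:=\lfloor\sqrt M\rfloor$, so that $R^2\le M$ and $(R+1)^2\ge M+1$. The two players play $r$ independent copies of the market game and add up their objectives. The remaining $n-4r$ variables are fixed to zero.

Let $H$ be the set of profiles that have the form $(t,t^2,t,t^2)$ in every copy, where $t\in\{0,\dots,R\}$ may depend on the copy. By Lemma 4.1, these $(R+1)^r$ profiles are equilibria. Two distinct ones have parameters $t\ne t'$ in some copy. There, their midpoint has the form $(u,u)$ with
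$$
u_2-u_1^2=(t-t')^2/4>0.
$$
It is either not integer or excluded by Lemma 4.1. Thus, $H$ is scattered in $\mathcal E_{\rm GNEP}$, and Corollary 3.1 gives $(M+1)^{r/2}\le(6L^2)^D$.

Moreover, $H$ lies in the image of $\pi$ and its affine hull has dimension at least $r$. Hence, $D\ge r$. $\square$

For $n=4$, the game has encoding length $O(\log(M+1))$, which gives the following.

**Corollary 4.1.** *As $M\to\infty$, polynomial-size reductions of the market game with $R=\lfloor\sqrt M\rfloor$ have dimension $\Omega(\log M/\log\log M)$. Reductions of dimension $D$ have size at least $M^{1/(4D)}/\sqrt6$.*

The market game uses prices that depend on the rival. With slightly more variables, this dependence is not needed. We use the progression-free set of Erdős and Turán (1936) and select among constraints with logarithmically many binary variables, a device known from disjunctive modeling (Vielma and Nemhauser 2011).

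**Theorem 4.2.** *Let $M\ge2$ and $n\ge\max\{24,4\log\log M\}$. There is a two-player GNEP satisfying Assumption 2.1, with constant cost vectors and $S$ polynomial in $n\log M$, all of whose reductions satisfy*
$$
D\ge\Big\lfloor\frac n2\Big\rfloor\max\Big\{1,\ \frac{\lfloor\log_3(M+1)\rfloor}{\log(6L^2)}\Big\}.
$$

*Proof.* Set $r:=\lfloor n/2\rfloor$, $k:=\lfloor\log_3(M+1)\rfloor$, and $\ell:=\lceil\log(rk)\rceil$. The assumptions give $r\le2^{n/4-2}$ and $1\le k\le\log M\le2^{n/4}$. Hence, $r+\ell+2\le n$. We use $r+\ell+2$ variables and fix the others to zero. Number the pairs $(i,j)\in[r]\times\{0,\dots,k-1\}$ from $0$ to $rk-1$, and let $e^{ij}\in\{0,1\}^\ell$ be the binary representation of the number of $(i,j)$.

The first player chooses $x\in\{0,\dots,3^k-1\}^r$ at zero cost. The second chooses $f\in\{0,1\}$, $y\in\{0,\dots,M\}$, and a vector $e\in\{0,1\}^\ell$ representing a number below $rk$. She maximizes $f$ subject to
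$$
2\cdot3^j-(M+1)^2d_{ij}\ \le\ x_i-3^{j+1}y\ \le\ 3^{j+1}-1+(M+1)^2d_{ij}
$$
for all $(i,j)$, where $d_{ij}:=1-f+\|e-e^{ij}\|_1$. On binary vectors, $d_{ij}$ is an affine function.

The constraints for $(i,j)$ are redundant if $d_{ij}\ge1$. In particular, $f=0$ is always feasible. If $d_{ij}=0$, they can be met by some $y$ exactly if the ternary digit of $x_i$ at position $j$ is $2$. Thus, $x$ together with $(f,y,e)=0$ is an equilibrium if and only if all ternary digits of $x$ are $0$ or $1$.

These $2^{rk}$ equilibria are scattered in $\mathcal E_{\rm GNEP}$. Indeed, if $x+x'=2x''$ for three such vectors, no carries occur on either side, and comparing digits gives $x=x'$. Their affine hull has dimension $r$. The claim follows as in Theorem 4.1. $\square$

## 5. Excursus: Reductions That Preserve Less

One might hope to save variables by keeping only some equilibria, by approximating them, or by preserving only their existence. To study this, we need a game whose equilibria all lie on a parabola.

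Let $R\ge1$, $a\ge0$, and $1\le q\le R^2$ be integers, and set $h(s):=qs-a$. Both players choose a point of $X:=\{0,\dots,R\}\times\{0,\dots,a+R^2\}$. They solve
$$
\begin{aligned}
&\min_{x\in X}\ \big\{-2y_1x_1+(2h(y_2)-1)\,x_2:\ |y_1-x_1|\le R(y_2-x_2)\le R-x_1\big\},\\
&\min_{y\in X}\ \big\{2(x_1+R)\,y_1+(2h(x_2)-2R^2+1)\,y_2:\ |y_1-x_1|\le R(y_2-x_2)\le y_1\big\}.
\end{aligned}\tag{3}
$$

**Lemma 5.1.** *Game (3) satisfies Assumption 2.1 with $M=a+R^2$. Its equilibria are exactly the profiles $(u,u)$ with $u\in X$ and $h(u_2)=u_1^2$.*

*Proof.* The constraints of either player force $y_2-x_2\in\{0,1\}$. Copying the rival is always feasible. The only other candidate is $(0,y_2-1)$ for the $x$-player and $(R,x_2+1)$ for the $y$-player. Relative to copying, these candidates change the respective costs by
$$
1+2\big(y_1^2-h(y_2)\big)\qquad\text{and}\qquad1+2\big(h(x_2)-x_1^2\big).
$$
Both numbers are odd, so there are no ties. Since $h(0)\le0$ and $h(a+R^2)\ge R^2$, each candidate lies in $X$ whenever its cost change is negative.

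Therefore, the $x$-player copies if and only if $h(y_2)\le y_1^2$, and the $y$-player copies if and only if $h(x_2)\ge x_1^2$. This describes the equilibria with $x=y$. An equilibrium with $x\ne y$ would have $x=(0,s)$ and $y=(R,s+1)$ with $h(s)<0$ and $h(s+1)>R^2$. This contradicts $q\le R^2$. $\square$

**Theorem 5.1.** *Let $E$ be the set of the $(R+1)^r$ equilibria of $r$ independent copies of Game (3) with $a=0$ and $q=1$. Let $E'\subseteq\mathbb R^{4r}$ be an affine image of the equilibrium set of a linear NEP of dimension $D$ and size $L$.*

1. *If $E'\subseteq E$, then $|E'|\le(6L^2)^D$.*
2. *Let $\delta\ge1$. If every point of either set is within $\ell_\infty$-distance $\delta$ of a point of the other, then $(6L^2)^D\ge(R/(36\delta))^{r/2}$.*

*Proof.* By Lemma 5.1, $E$ consists of the points $(t_i,t_i^2,t_i,t_i^2)_{i\in[r]}$ with $t\in\{0,\dots,R\}^r$. Every subset of $E$ is scattered in itself, so Corollary 3.1 gives the first claim.

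For the second, let $g:=\lceil5\sqrt{R\delta}\rceil\le6\sqrt{R\delta}$. At least $(R/g)^r\ge(R/(36\delta))^{r/2}$ vectors $t$ have only multiples of $g$ as entries. For each of them, choose a point $z^t\in E'$ within distance $\delta$ of the corresponding point of $E$.

Suppose that $t_i\ne t_i'$ and $(z^t+z^{t'})/2\in E'$, which includes the case $z^t=z^{t'}$. Let $\bar t:=(t_i+t_i')/2$. Then some $\tau\in[0,R]$ satisfies
$$
|\tau-\bar t|\le2\delta\qquad\text{and}\qquad\big|\tau^2-(t_i^2+t_i'^2)/2\big|\le2\delta.
$$
It follows that
$$
\frac{g^2}4\le\frac{t_i^2+t_i'^2}2-\bar t^{\,2}\le2\delta+4R\delta\le6R\delta,
$$
contrary to $g^2\ge25R\delta$. Hence, the points $z^t$ are distinct and scattered in $E'$, and Corollary 3.1 applies. $\square$

If only existence has to be preserved, a NEP of constant size always suffices, and the question is whether it can be computed. For NEPs, tractability in fixed dimension follows from standard tools.

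**Lemma 5.2.** *For fixed $D$, one can decide in polynomial time whether a pure integer linear NEP with rational costs and bounded constraint polyhedra has an equilibrium.*

*Proof.* In fixed dimension, the vertex set $V$ of $\operatorname{conv}(W)$ can be computed in polynomial time (Hartmann 1989; Cook et al. 1992). By (1) and Carathéodory's theorem, $w$ is an equilibrium if and only if some $U\subseteq V$ with $|U|\le D+1$ satisfies
$$
w\in\operatorname{conv}(U)\cap\mathbb Z^D,\qquad F(w)^\top(v-u)\ge0\quad\text{for all }u\in U,\ v\in V.
$$
There are polynomially many sets $U$. For each one, this is a mixed-integer linear system in fixed dimension, which is solvable in polynomial time (Lenstra 1983). $\square$

**Theorem 5.2.** *Deciding the existence of an equilibrium is NP-hard for GNEPs that satisfy Assumption 2.1 and have two players with two variables each. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm maps these games to NEPs as in Lemma 5.2 of bounded dimension while preserving whether an equilibrium exists.*

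*Proof.* Given integers $R\ge1$ and $0\le a<q$, it is NP-complete to decide whether $t^2\equiv-a\pmod q$ has a solution $t\in\{0,\dots,R\}$ (Manders and Adleman 1978). If $q>R^2$, then $t^2$ must equal the least nonnegative residue of $-a$, which can be tested directly. We may thus assume $q\le R^2$.

For a solution $t$, the integer $s=(t^2+a)/q$ lies in $[0,a+R^2]$ and satisfies $h(s)=t^2$. Conversely, $h(s)=t^2$ implies the congruence. By Lemma 5.1, a solution exists if and only if Game (3) has an equilibrium. The second claim follows from Lemma 5.2. $\square$

## 6. A Matching Reduction

Binary expansion works because the distance to a given binary vector is affine on binary vectors. We obtain the same effect in a larger base by lifting each digit to a parabola.

Fix an integer $B\ge2$ and let $k:=\lceil\log_B(M+1)\rceil$. For a vector $\alpha$ with $k$ digits per variable, let $\operatorname{val}(\alpha)$ be the vector it represents in base $B$. The map $\operatorname{val}$ is linear. Define
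$$
Q:=\big\{(\alpha,\tau)\in\mathbb Z^2:\ 0\le\alpha\le B-1,\ \ 2j\alpha-j^2\le\tau\le B^2\ \ (j=0,\dots,B-1)\big\}.
$$
Since $2j\alpha-j^2=\alpha^2-(\alpha-j)^2$, the lower bounds on $\tau$ amount to $\tau\ge\alpha^2$. For vectors, membership in $Q$ and squares are meant componentwise. For $(\alpha,\tau)\in Q$ and a digit vector $\beta$, set
$$
\psi(\alpha,\tau;\beta):=\sum_i\big(\tau_i-2\beta_i\alpha_i+\beta_i^2\big)=\|\alpha-\beta\|_2^2+\sum_i(\tau_i-\alpha_i^2).
$$
This is a nonnegative integer, and it vanishes exactly if $(\alpha,\tau)=(\beta,\beta^2)$. Up to a term that depends only on $\beta$, it is linear in $(\alpha,\tau)$ with coefficients affine in $\beta$.

Consider the linear NEP in which player $\nu\in[N]$ solves
$$
\min_{x^\nu,\alpha^\nu,\tau^\nu}\ \big\{\psi(\alpha^\nu,\tau^\nu;\beta^\nu):\ (\alpha^\nu,\tau^\nu)\in Q,\ \ x^\nu=\operatorname{val}(\alpha^\nu)\in X^\nu\big\}\tag{$\mathcal Q_\nu$}
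$$
and an extra player solves
$$
\begin{aligned}
\min_{\beta,\gamma,\sigma}\quad&\sum_{\nu\in[N]}c_\nu(x^{-\nu})^\top y^\nu+\rho\,\psi(\gamma,\sigma;\alpha)\\
\text{s.t.}\quad&\beta\in\{0,\dots,B-1\}^{nk},\quad(\gamma,\sigma)\in Q,\\
&y^\nu\in X^\nu,\quad g_\nu(y^\nu,z^{-\nu})\le0\quad(\nu\in[N]).
\end{aligned}\tag{$\mathcal Q_{N+1}$}
$$
Here, $y$ and $z$ abbreviate $\operatorname{val}(\beta)$ and $\operatorname{val}(\gamma)$. We take $\rho:=2\Gamma+1$, where $\Gamma$ is $M^2$ times the sum of the absolute values of all coefficients of the maps $c_\nu$, including their constant terms.

**Lemma 6.1.** *Under Assumption 2.1, the projection onto $x$ is a bijection from the equilibria of this NEP onto $\mathcal E_{\rm GNEP}$.*

*Proof.* Fix strategies of the first $N$ players. The sum in the objective of $(\mathcal Q_{N+1})$ lies in $[-\Gamma,\Gamma]$. By Assumption 2.1, the extra player has a strategy with $\psi=0$, and it costs at most $\Gamma$. Every strategy with $\psi\ge1$ costs at least $\Gamma+1$. Her best responses therefore have $(\gamma,\sigma)=(\alpha,\alpha^2)$, so that $z=x$. The remaining problem separates over $\nu$, and $y$ is optimal exactly if each $y^\nu$ solves $(\mathcal P_\nu)$ for the given $x^{-\nu}$.

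Now fix a strategy of the extra player. Since $y^\nu\in X^\nu$, the unique solution of $(\mathcal Q_\nu)$ is $(x^\nu,\alpha^\nu,\tau^\nu)=(y^\nu,\beta^\nu,(\beta^\nu)^2)$.

Thus, a profile is an equilibrium if and only if $x\in\mathcal E_{\rm GNEP}$, the vectors $\alpha=\beta=\gamma$ are the digits of $x$, and $\tau=\sigma=\alpha^2$. $\square$

The work of the extra player can be handed over to the original players.

**Theorem 6.1.** *Let Assumption 2.1 hold and let $B\ge2$ be an integer. In time polynomial in $S$ and $B$, one can construct a bounded pure integer reduction with the same $N$ players and*
$$
D\le2n+7n\lceil\log_B(M+1)\rceil.
$$
*Every player keeps her original variables, and the projection onto these variables is a bijection between the equilibrium sets.*

*Proof.* For $N=1$, the GNEP already is a NEP. Let $N\ge2$ and regard the problems $(\mathcal Q_1),\dots,(\mathcal Q_{N+1})$ as blocks. Together they have $n+5nk$ variables. Add a copy of $(\mathcal Q_1)$ with new variables $(\tilde x^1,\tilde\alpha^1,\tilde\tau^1)$ and objective $\psi(\tilde\alpha^1,\tilde\tau^1;\alpha^1)$. This block has at most $n+2nk$ variables and affects no other block. Its solution is unique and satisfies $\tilde x^1=x^1$.

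Assign the new block and $(\mathcal Q_{N+1})$ to player 1. Assign $(\mathcal Q_1)$ and $(\mathcal Q_2)$ to player 2, and $(\mathcal Q_\nu)$ to player $\nu$ for $\nu\ge3$. Each player minimizes the sum of the objectives of her blocks.

The parameters of every block are controlled by other players. Hence, the result is a linear NEP, and a player acts optimally if and only if she does so in each of her blocks. By Lemma 6.1, the projection onto $(\tilde x^1,x^2,\dots,x^N)$ is the required bijection.

Finally, the NEP has $O(S+nkB)$ constraints and $O(nk)=O(S)$ variables. All of its coefficients have $O(S+\log B)$ bits. $\square$

Together with Theorem 4.1, this gives the main result.

**Theorem 6.2.** *There is an absolute constant $\kappa$ with the following property. For every GNEP satisfying Assumption 2.1 and every budget $\bar L\ge S^\kappa$, there is a reduction of size at most $\bar L$ and dimension*
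$$
O\Big(n+\frac{n\log M}{\log\bar L}\Big).
$$
*For all $n\ge4$ and $M\ge1$, this is optimal up to an absolute constant factor for the game of Theorem 4.1, simultaneously for all such budgets.*

*Proof.* The reduction of Theorem 6.1 has size at most $(SB)^{\kappa/2}$ for an absolute constant $\kappa$. Choose $B:=\lfloor\bar L^{1/\kappa}\rfloor\ge S\ge2$. Then the size is at most $B^\kappa\le\bar L$, and $\log B\ge(\log\bar L)/(2\kappa)$. This proves the upper bound. The lower bound follows from Theorem 4.1, since $\lfloor n/4\rfloor\ge n/7$ and $\log(6L^2)\le5\log\bar L$ for $2\le L\le\bar L$. $\square$

**Remark 6.1.** The growth in $M$ is the price of keeping the objectives linear. If convex quadratic objectives are allowed, we can drop all digits, let the extra player choose integer vectors $y$ and $z$ directly, and replace the two uses of $\psi$ by $\|x^\nu-y^\nu\|_2^2$ and $\|z-x\|_2^2$. The proof of Lemma 6.1 then gives an equivalent NEP of polynomial size with $3n$ variables.

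## 7. Conclusion

For bounded pure integer linear GNEPs with always feasible players, we determined the worst-case dimension of a reduction to a linear NEP up to a constant factor, for $n\ge4$ and all size budgets above a fixed power of the input length. The extra player of Lefebvre et al. (2025) can be removed. Their expansion into digits can be shortened by a factor logarithmic in the size of the NEP, and by no more.

Three cases remain open. Our lower bounds do not cover games with fewer than four variables. For constant cost vectors, Theorem 4.2 requires $n=\Omega(\log\log M)$. Finally, Theorem 3.1 uses that $F$ is affine, and we do not know the optimal dimension if the cost vectors of the NEP may be polynomials in the rivals' variables.

## References

Ba, Q. and J.-S. Pang (2022). "Exact Penalization of Generalized Nash Equilibrium Problems." In: *Operations Research* 70.3, pp. 1448–1464.

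Carvalho, M., A. Lodi, and J. P. Pedroso (2018). "Existence of Nash Equilibria on Integer Programming Games." In: *Operational Research*. Springer, pp. 11–23.

Cook, W., M. Hartmann, R. Kannan, and C. McDiarmid (1992). "On integer points in polyhedra." In: *Combinatorica* 12.1, pp. 27–37.

Duguet, A., T. Harks, M. Schmidt, and J. Schwarz (2026). *When do Mixed-Integer Games Admit Rational Equilibria?* arXiv:2606.16311.

Erdős, P. and P. Turán (1936). "On some sequences of integers." In: *Journal of the London Mathematical Society* 11, pp. 261–264.

Facchinei, F. and J.-S. Pang (2006). "Exact penalty functions for generalized Nash problems." In: *Large-Scale Nonlinear Optimization*. Springer, pp. 115–126.

Hao, B., H. Lee, R. Hildebrand, and C. Michini (2026). *Computing Equilibria in Integer Programming Games with Shared Constraints.* arXiv:2610.04279.

Harks, T. and J. Schwarz (2025). "Generalized Nash equilibrium problems with mixed-integer variables." In: *Mathematical Programming* 209, pp. 231–277.

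Hartmann, M. (1989). *Cutting Planes and the Complexity of the Integer Hull.* PhD thesis, Cornell University.

Hayes, A. C. and D. G. Larman (1983). "The vertices of the knapsack polytope." In: *Discrete Applied Mathematics* 6.2, pp. 135–138.

Köppe, M., C. T. Ryan, and M. Queyranne (2011). "Rational Generating Functions and Integer Programming Games." In: *Operations Research* 59.6, pp. 1445–1460.

Lefebvre, H., D. Salas, and M. Schmidt (2025). *A One-Extra Player Reduction of GNEPs to NEPs.* Preprint, November 11, 2025.

Lenstra, H. W. (1983). "Integer programming with a fixed number of variables." In: *Mathematics of Operations Research* 8.4, pp. 538–548.

Lubin, M., J. P. Vielma, and I. Zadik (2022). "Mixed-Integer Convex Representability." In: *Mathematics of Operations Research* 47.1, pp. 720–749.

Manders, K. L. and L. Adleman (1978). "NP-complete decision problems for binary quadratics." In: *Journal of Computer and System Sciences* 16.2, pp. 168–184.

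McLennan, A. and R. Tourky (2010). "Imitation games and computation." In: *Games and Economic Behavior* 70.1, pp. 4–11.

Schrijver, A. (1986). *Theory of Linear and Integer Programming.* Wiley.

Shevchenko, V. N. (1981). "On the number of extreme points in integer programming." In: *Kibernetika* 2, pp. 133–134.

Vielma, J. P. and G. L. Nemhauser (2011). "Modeling disjunctive constraints with a logarithmic number of binary variables and constraints." In: *Mathematical Programming* 128, pp. 49–72.
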